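# A Short Proof of the Regular Control Equilibrium in the Symmetric Game of Variable Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon (2019) showed that two identical players, who can raise a randomly decaying common stock at a linear cost, have a Markov perfect equilibrium in which both contribute gradually and each earns the value of a single decision maker. We give a short, self-contained proof of this theorem under a subset of its hypotheses: a Lipschitz diffusion with a transversality condition, an integrable and non-decreasing profit flow bounded from above, and a single-peaked net profit flow that tends to $-\infty$ at the lower boundary. The idea is to freeze the net profit flow below a threshold and take its expected discounted value along the uncontrolled process. The resulting function is smooth by construction. The threshold comes from the intermediate value theorem, and the gradient constraint comes from the strong Markov property. One application of Itô's formula then solves both the game and the single decision maker problem.

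Keywords: free rider problem, stochastic control game, singular control, Markov perfect equilibrium, resolvent

## 1 Introduction

When several firms benefit from one stock of goodwill, each prefers that the others pay to maintain it. Kwon (2019) studies this free rider problem in a two-player stochastic version of the model of Nerlove and Arrow (1962). A firm acting alone would keep the stock above a threshold by singular control. The main result of that paper, its Theorem 2, is that two identical firms have a Markov perfect equilibrium (MPE) in which the stock may fall below the same threshold and is then replenished at a finite rate. In this equilibrium, neither firm gains anything from having a partner.

Our objective is a simpler proof of that theorem. The original proof, which is the only one we know of, has three stages. It solves the single decision maker problem by smooth fit, using the Green function of the diffusion and its behavior at both boundaries. It then proves a verification theorem for a restricted class of deviations. Finally, it invokes a second verification theorem from the literature to cover all deviations.

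We simplify the argument in two ways. First, we do not solve a free boundary problem. Let $k$ be the unit cost, $r$ the discount rate, $X$ the uncontrolled stock, and $q$ the profit flow net of the depreciation and interest on the stock. We define the payoff function by

$$V(x)=kx+\mathbb{E}^x\int_0^\infty e^{-rt}\,q(X_t\vee\theta)\,dt .$$

This function is twice continuously differentiable whichever threshold $\theta$ below the peak of $q$ is used. A single averaging property of diffusions supplies both the right $\theta$ and the inequality $V'\le k$. Second, we verify only once: the same identity handles every deviation in the game and every policy of the single decision maker.

The paper draws on the literature on singular control of one-dimensional diffusions. The usual method there locates the threshold by optimizing a ratio involving the derivative of a fundamental solution (Alvarez, 2001; Matomäki, 2013; Alvarez and Matomäki, 2015; Saarinen, 2026). The net flow $q$ and its single-peakedness come from that literature. The closest antecedent of our formula is the differential equation that it solves. That equation is derived, for an already constructed value function, in the proofs of Lemma 1 of Kwon (2019) and Lemma 4.1 of Alvarez and Matomäki (2015). We use it as the definition instead. Our monotonicity argument is in the spirit of the classical fact that one-dimensional diffusions do not create sign changes (Karlin and McGregor, 1959; Evans and Williams, 1999). The Itô and comparison arguments are standard.

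The paper also relates to stochastic wars of attrition, whose symmetric mixed equilibria likewise hold each player to the stand-alone value (Steg, 2015; Décamps et al., 2022). The equilibrium studied here, and its analogy with those games, are due to Kwon (2019). We do not revisit his results on asymmetric equilibria.

Section 2 presents the model, the construction, and the theorem. Section 3 compares the two proofs and removes one more hypothesis, and Section 4 concludes. The proofs are in Appendix A.

## 2 Symmetric Contribution Game

We describe the model in Section 2.1 and construct the payoff function in Section 2.2. We bound the payoff from any response in Section 2.3 and obtain the equilibrium in Section 2.4.

### 2.1 The Model

The stock takes values in $I=(a,b)\subseteq\mathbb{R}$. Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. Without contributions, the stock follows $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ and remains in $I$.

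A *control* is an adapted, non-decreasing, right-continuous process $\zeta$ with $\zeta_{0^-}=0$. It may have jumps and a singular continuous part. If a player uses $\zeta$ while the opponent contributes at the feedback rate $v(Z_t)\ge0$, the stock satisfies

$$dZ_t=[\mu(Z_t)+v(Z_t)]\,dt+\sigma(Z_t)\,dW_t+d\zeta_t,\qquad Z_{0^-}=x. \tag{1}$$

We call $\zeta$ *feasible* if (1) has a solution that stays in $I$, and we place no other restriction on deviations. With constants $r,k>0$ and profit flow $\pi$, the player's payoff is

$$J_v(x;\zeta)=\mathbb{E}^x\left[\int_0^\infty e^{-rt}\pi(Z_t)\,dt-k\int_{[0,\infty)}e^{-rt}\,d\zeta_t\right].$$

The single decision maker problem is the case $v=0$.

Every subgame is the original game restarted from the current stock. Hence, as in Kwon (2019), the profile $d\xi_{1t}=d\xi_{2t}=u(Z_t)dt$ is an MPE if, for every $x\in I$, the control $\xi_i$ maximizes $J_u(x;\cdot)$ over all feasible controls.

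We use the notation

$$\mathcal{A}=\tfrac12\sigma^2\partial_x^2+\mu\,\partial_x-r,\qquad Rg(x)=\mathbb{E}^x\int_0^\infty e^{-rt}g(X_t)\,dt,\qquad q(x)=\pi(x)+k[\mu(x)-rx].$$

The following assumptions are in force throughout.

**Assumption 1.** *The functions $\mu\le0$ and $\sigma>0$ are Lipschitz continuous, and $\lim_{t\to\infty}e^{-rt}\mathbb{E}^x[X_t^-]=0$ for all $x\in I$.*

**Assumption 2.** *The function $\pi$ is continuous, non-decreasing, and bounded from above, and $R|\pi|<\infty$ on $I$.*

**Assumption 3.** *For some $x^*\in I$, the function $q$ is non-decreasing on $(a,x^*]$ and non-increasing on $[x^*,b)$. Moreover, $\lim_{x\downarrow a}q(x)=-\infty$.*

Each is implied by the assumption with the same number in Kwon (2019).

### 2.2 Construction of the Payoff Function

We start with two classical properties of $R$. Let $T_z$ be the first time that $X$ hits $z$.

**Lemma 1.** *Let $g$ be continuous with $R|g|<\infty$ on $I$.*

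*(i) $Rg\in C^2(I)$ and $\mathcal{A}Rg=-g$.*

*(ii) For $x\ne z$, we have $p:=\mathbb{E}^x[e^{-rT_z}]\in(0,1)$ and*

$$rRg(x)=p\cdot rRg(z)+(1-p)\int g\,dm,$$

*where $m$ is a probability measure on the component of $I\setminus\{z\}$ that contains $x$.*

We refer to (ii) as *averaging*: $rRg(x)$ is a weighted average of $rRg(z)$ and of values of $g$ on the same side of $z$ as $x$.

For $y\le x^*$, let $q_y(x)=q(x\vee y)$ be the net flow frozen below $y$. Assumption 3 gives $q\le q_y\le q(x^*)$. The next lemma is the main step.

**Lemma 2.** *(i) $R|q|<\infty$ and $Rq(x)=R\pi(x)-kx$.*

*(ii) There exists $\theta\in(a,x^*]$ such that $rRq_\theta$ equals $q(\theta)$ on $(a,\theta]$ and is non-increasing on $I$.*

Fix such a $\theta$ and define

$$u=\frac{q_\theta-q}{k},\qquad V(x)=kx+Rq_\theta(x)=R(\pi+ku)(x), \tag{2}$$

where the last equality is Lemma 2(i). The function $u$ is non-negative and vanishes on $[\theta,b)$. Lemmas 1(i) and 2(ii) show that $V\in C^2(I)$ and

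$$\mathcal{A}V+\pi=-ku,\qquad V'\le k\ \text{ on } I,\qquad V'=k\ \text{ on }(a,\theta]. \tag{3}$$

For $x>\theta$, the number $rV(x)$ is an average of $rV(\theta)$ and of values of $\pi$ above $\theta$, which lie between $\pi(\theta)$ and $\sup\pi$. So $V$ is bounded on $[\theta,b)$. Since it has slope $k$ below $\theta$, there is a constant $C>0$ with

$$-C-kx^-\le V(x)\le C\qquad\text{for all }x\in I. \tag{4}$$

### 2.3 Verification of Best Responses

By (3), letting the stock remain below $\theta$ costs a player $ku$ per unit time. An opponent who contributes at rate $u$ makes up exactly this loss, since $uV'=ku$. The player is then indifferent among all ways of contributing below $\theta$.

**Proposition 1.** *Let $v=0$ or $v=u$. Then $J_v(x;\zeta)\le V(x)$ for every $x\in I$ and every feasible control $\zeta$. Equality holds if, almost surely, $v(Z_t)=u(Z_t)$ for all $t\ge0$ and the measure $d\zeta$ is carried by $\{t:Z_t\le\theta\}$.*

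### 2.4 Regular Control Equilibrium

We can now state the main result. Its parts (i) and (ii) are Lemma 1 and Theorem 2 of Kwon (2019), respectively. To match the notation there, let $\phi$ be the decreasing fundamental solution of $\mathcal{A}\phi=0$, so that $\phi(x)/\phi(z)=\mathbb{E}^x[e^{-rT_z}]$ for $x\ge z$ (Borodin and Salminen, 2002, II.10).

**Theorem 1.** *Under Assumptions 1–3, the functions $V$ and $u$ in (2) have the following properties.*

*(i) $V\in C^2(I)$ is the optimal value of the single decision maker problem, and it is attained by reflecting the stock at $\theta$. For some constant $A$,*

$$V(x)=\begin{cases}V(\theta)+k(x-\theta), & x<\theta,\\ R\pi(x)+A\phi(x), & x\ge\theta,\end{cases}\qquad u(x)=\begin{cases}-\frac1k[\mathcal{A}V(x)+\pi(x)], & x<\theta,\\ 0, & x\ge\theta.\end{cases} \tag{5}$$

*(ii) If $u$ is Lipschitz continuous, then $d\xi_{1t}=d\xi_{2t}=u(Z_t)dt$ is an MPE in which each player's payoff is $V(x)$.*

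Since $V$ is the optimal value and $u=-(\mathcal{A}V+\pi)/k$ on all of $I$, these are the same functions as in Kwon (2019). The Lipschitz condition in (ii) is also assumed there.

*Example.* Let $T$ be an independent exponential time with rate $r$. The equality $rRq_\theta(\theta)=q(\theta)$ can be written as

$$q(\theta)=\mathbb{E}^\theta\big[\,q(X_T)\mid X_T>\theta\,\big].$$

Take constant $\mu<0$ and $\sigma>0$, and let $\pi(x)=1-e^{\nu x}$ with $\nu<0$ and $\frac12\sigma^2\nu^2+\mu\nu<r$. Given $X_T>\theta$, the excess $X_T-\theta$ is exponential with rate $\gamma=(-\mu+\sqrt{\mu^2+2r\sigma^2})/\sigma^2$. It follows that

$$\theta=\frac1\nu\ln\frac{kr(\gamma-\nu)}{|\nu|\,\gamma},$$

which is an equivalent form of the threshold in Example 1 of Kwon (2019).

## 3 Discussions

### 3.1 Relation to the Original Proof

The table shows what replaces each step of the original argument.

| Step | Kwon (2019) | This paper |
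|---|---|---|
| $V\in C^2(I)$ | Two pasting equations for $A$ and $\theta$ | Automatic, as $V$ is a resolvent |
| Existence of $\theta$ | Green function, scale and speed densities, and limits at both boundaries | Intermediate value theorem on a compact interval |
| $V'\le k$ | Derivatives of the ratio $(k-(R\pi)')/\phi'$, of an auxiliary integral, and of $q$ | Averaging, applied twice |
| Best responses | A verification theorem for restricted deviations, then a cited one for all deviations | Proposition 1 |
| Single decision maker optimality | The cited verification theorem | Proposition 1 again |

The hypotheses that supported the removed steps are no longer needed. We use neither the uniform integrability condition in Kwon's Assumption 1 nor five of the six limit conditions in his Assumption 3. His verification theorem also allows the opponent to use singular control. This matters for his asymmetric equilibria, but it is not needed for the symmetric one.

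### 3.2 Non-Lipschitz Contribution Rates

The Lipschitz condition on $u$ serves only to make the state equations well posed. Since $u$ is continuous and non-increasing by (2), the condition can be dropped.

**Corollary 1.** *Under Assumptions 1–3, the conclusion of Theorem 1(ii) holds whether or not $u$ is Lipschitz continuous.*

In particular, the equilibrium exists in the example of Section 2.4, where $u$ grows exponentially as $x\to-\infty$. The linear modification of $\pi$ made in Example 2 of Kwon (2019) is therefore unnecessary.

## 4 Conclusions

Under Assumptions 1–3, the equilibrium payoff is the replacement cost $kx$ of the stock plus the discounted value of a frozen net profit flow. The equilibrium contribution rate is the gap between the frozen flow and the actual one, divided by $k$. Taking this description as the starting point avoids the free boundary analysis. The averaging argument uses the fact that the stock cannot pass a level without hitting it, so a stock with exogenous jumps or several dimensions would require a different argument.

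## Appendix A: Mathematical Proofs

Besides Itô's formula, the proof of Theorem 1 uses the following textbook facts (Karatzas and Shreve, 1991, Chapter 5).

- An SDE on $\mathbb{R}$ with Lipschitz coefficients has a unique strong solution. The same holds with reflection at a fixed level (Skorokhod, 1961).
- The process $X$ is strong Markov, and $\mathbb{E}^x\sup_{s\le t}X_s^2<\infty$ for every $t$.
- Because $\sigma>0$, we have $\mathbb{P}^x(T_z<\infty)>0$ for all $x,z\in I$.

**Proof of Lemma 1.** For any stopping time $\tau$, the strong Markov property gives

$$Rg(x)=\mathbb{E}^x\left[\int_0^\tau e^{-rt}g(X_t)\,dt+e^{-r\tau}Rg(X_\tau)\mathbf 1_{\{\tau<\infty\}}\right]. \tag{A.1}$$

(i) Let $[x_1,x_2]\subset I$. A solution of $\mathcal{A}h=0$ has no positive interior maximum and no negative interior minimum, so it is zero if it vanishes at $x_1$ and $x_2$. Hence the linear equation $\mathcal{A}h=-g$ has a $C^2$ solution that agrees with $Rg$ at both points. Take $\tau$ to be the exit time from $(x_1,x_2)$. By Itô's formula, $h(x)$ equals the right side of (A.1), so $h=Rg$ on $[x_1,x_2]$.

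(ii) We have $0<p<1$ because $T_z$ is positive, and is finite with positive probability. Take $\tau=T_z$ in (A.1) and set

$$m(B)=\frac1{1-p}\,\mathbb{E}^x\int_0^{T_z}re^{-rt}\mathbf 1_B(X_t)\,dt .$$

This measure has mass one, and $X$ stays on one side of $z$ before $T_z$. ∎

**Proof of Lemma 2.** (i) Itô's formula for $e^{-rt}X_t$ gives

$$\mathbb{E}^x\int_0^te^{-rs}q(X_s)\,ds=\mathbb{E}^x\int_0^te^{-rs}\pi(X_s)\,ds-kx+ke^{-rt}\,\mathbb{E}^xX_t .$$

Since $\mu\le0$, we have $-\mathbb{E}^xX_t^-\le\mathbb{E}^xX_t\le x$, so the last term tends to zero as $t\to\infty$. As $q$ is bounded from above and $R|\pi|<\infty$, the claim follows by monotone convergence.

(ii) For $y\le x^*$, put $w_y=rRq_y$. Lemma 1 applies to $q_y$ because $q\le q_y\le q(x^*)$.

*Choice of $\theta$.* By Assumption 3, we can choose $c<x^*$ with $q(c)\le rRq(x^*)$. The function

$$G(y)=w_y(c)-q(y),\qquad y\in[c,x^*],$$

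is continuous by dominated convergence. We have $G(x^*)\le0$ because $q_{x^*}\le q(x^*)$. On the other hand, $w_c(c)$ is an average of $w_c(x^*)\ge rRq(x^*)\ge q(c)$ and of values of $q_c$ below $x^*$, all of which are at least $q(c)$. Thus $G(c)\ge0$, and $G(\theta)=0$ for some $\theta\in[c,x^*]$.

Write $w=w_\theta$. Since $q_\theta=q(\theta)$ below $\theta$, averaging gives

$$w(x)-q(\theta)=\mathbb{E}^x[e^{-rT_\theta}]\,[w(\theta)-q(\theta)],\qquad x\le\theta .$$

The left side vanishes at $x=c$. Hence $w(\theta)=q(\theta)$, and so $w=q(\theta)$ on $(a,\theta]$.

*Monotonicity.* Suppose that $x<y$ and $w(x)<w(y)$. We may assume $w(x)\le q(\theta)$, since otherwise $x>\theta$ and we can replace $x$ by $\theta$. By continuity, there is $z\in(x,y)$ with

$$w(x)<w(z)<w(y).$$

The number $w(x)$ is an average of the larger number $w(z)$ and of values of $q_\theta$ below $z$. So some $s<z$ satisfies $q_\theta(s)<w(x)\le q(\theta)$. As $q_\theta\ge q(\theta)$ on $(a,x^*]$, the point $s$ lies beyond the peak $x^*$. Therefore $q_\theta\le q_\theta(s)<w(z)$ everywhere above $z$. Averaging now gives $w(y)\le w(z)$, a contradiction. ∎

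**Proof of Proposition 1.** We first check that $Z\ge X$ when both start from $x$. By the Lipschitz condition, $D=Z-X$ satisfies

$$dD_t=\alpha_tD_t\,dt+\beta_tD_t\,dW_t+dK_t,\qquad D_{0^-}=0,$$

where $\alpha$ and $\beta$ are bounded difference quotients of $\mu$ and $\sigma$, and $dK_t=v(Z_t)dt+d\zeta_t\ge0$. Let $\mathcal E>0$ be the stochastic exponential of $\int\alpha\,dt+\int\beta\,dW$. Then $D_t=\mathcal E_t\int_{[0,t]}\mathcal E_s^{-1}dK_s\ge0$.

Next, let

$$\Pi_t=\int_0^te^{-rs}\pi(Z_s)\,ds-k\int_{[0,t]}e^{-rs}\,d\zeta_s$$

be the payoff collected by time $t$. It is bounded from above by a constant. By (3), we have $\mathcal{A}V+\pi+vV'=-k(u-v)$. Itô's formula therefore gives

$$\Pi_t+e^{-rt}V(Z_t)=V(x)+M_t-L_t, \tag{A.2}$$

where $M$ is a continuous local martingale with $M_0=0$, and

$$L_t=k\int_0^te^{-rs}(u-v)(Z_s)\,ds+\int_0^te^{-rs}[k-V'(Z_s)]\,d\zeta^c_s+\sum_{0\le s\le t}e^{-rs}\int_{Z_{s^-}}^{Z_s}[k-V'(y)]\,dy .$$

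Here $\zeta^c$ is the continuous part of $\zeta$. All three terms of $L$ are non-negative.

For the inequality, we may assume $J_v(x;\zeta)>-\infty$. Then $\sup_t|\Pi_t|$ is integrable and $\mathbb{E}^x\Pi_t\to J_v(x;\zeta)$. By (A.2), (4), and $Z\ge X$,

$$V(x)+M_t\ge\Pi_t-e^{-rt}(C+kX_t^-).$$

On each bounded time interval, $M$ thus has an integrable lower bound, and Fatou's lemma gives $\mathbb{E}^xM_t\le0$. Taking expectations and letting $t\to\infty$, we obtain $V(x)\ge J_v(x;\zeta)$ from Assumption 1.

Under the conditions for equality, $L=0$ by (3). Then (A.2) and (4) give

$$V(x)+M_t\le\Pi_t+Ce^{-rt}.$$

Now $M$ is bounded from above, so $\mathbb{E}^xM_t\ge0$. Hence $V(x)\le\limsup_{t\to\infty}\mathbb{E}^x\Pi_t\le J_v(x;\zeta)$, again by Fatou's lemma. ∎

**Proof of Theorem 1.** We need two state processes: the diffusion started at $x\vee\theta$ and reflected upward at $\theta$, and, for (ii), the diffusion started at $x$ with drift $\mu+2u$. Both exist once the coefficients are extended to Lipschitz functions on $\mathbb{R}$. They dominate $X$ by the comparison above, so they do not reach $a$. A path that reached $b$ would stay above $\theta$ from some rational time until it did so. During that period it would coincide with an uncontrolled path, which does not leave $I$. Hence both processes stay in $I$.

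(i) The reflecting control, including its initial jump $(\theta-x)^+$, increases only when $Z_t=\theta$ and keeps $u(Z_t)=0$. By Proposition 1 with $v=0$, it is optimal and its payoff is $V(x)$. Since $u$ vanishes above $\theta$, averaging gives $Ru(x)=Ru(\theta)\phi(x)/\phi(\theta)$ for $x\ge\theta$. So (5) follows from (2) and (3), with $A=kRu(\theta)/\phi(\theta)$.

(ii) Each player faces the rate $v=u$, and the control $d\xi_{it}=u(Z_t)dt$ increases only when $Z_t<\theta$. By Proposition 1,

$$J_u(x;\xi_i)=V(x)\ge J_u(x;\zeta)$$

for every $x\in I$ and every feasible $\zeta$. ∎

**Proof of Corollary 1.** Proposition 1 does not use the Lipschitz continuity of $u$, so only the state equations need attention. Since $(y-z)[u(y)-u(z)]\le0$, Itô's formula and Gronwall's inequality for the squared difference of two solutions give pathwise uniqueness. This applies both to (1) with $v=u$ and to the equation with drift $\mu+2u$.

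To solve the latter, take $a_n\downarrow a$ with $a_n<x\wedge\theta$. Replace $u$ by $u(\cdot\vee a_n)$, extended by zero to the right of $I$; this function is bounded, continuous, and non-increasing on $\mathbb{R}$. An SDE with continuous coefficients of linear growth has a weak solution, and pathwise uniqueness makes it strong (Ikeda and Watanabe, 1989, Sections IV.1–2). This solution dominates $X$, so it solves the unmodified equation until $X$ hits $a_n$. These times tend to infinity, and the solutions agree by uniqueness. The resulting process stays in $I$ as in the proof of Theorem 1, and the proof of part (ii) applies unchanged. ∎
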